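# Mutual information bounds the entanglement of formation of bosonic Gaussian states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The entanglement of formation of a quantum state can greatly exceed its mutual information. We prove that this never happens for bosonic Gaussian states, with any finite number of modes per party. For these states, the von Neumann mutual information is at least the sum of the Gaussian entanglement of formation and its min-entropy analogue, and neither coefficient can be increased. This determines the exact joint range of entanglement of formation and mutual information over Gaussian states, and bounds their discord by the entropy of the unmeasured party. The proof combines a pure state selected by determinant maximization with a trace inequality for the bosonic entropy function.

---

Mutual information measures the total correlations of a bipartite state [1], so one expects entanglement to account for only part of it. Li and Luo postulated that this part should be at most one half [2]. The entanglement of formation $E_F$ violates even the weaker expectation: random states in high dimension can have nearly maximal $E_F$ and comparatively negligible mutual information [3].

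For Gaussian states, Lami, Hirche, Adesso and Winter [4] recovered the postulate by changing the entropy. They proved $\mathcal I_2\ge2\mathcal E_2$ for the Rényi-2 quantifiers of [5], and later obtained a conditional version [6]. They also showed that the entropy inequality behind their proof fails at every order below 2. Converting their result to von Neumann entropies costs up to $\ln(e/2)$ per mode, so it says little about many weakly entangled modes. Yet the von Neumann quantity is the one that governs state preparation. Following Adesso's two-mode result [7], Gao and Adesso [8] showed that $E_F$, its Gaussian version [9] and the entanglement cost $E_C$ coincide on Gaussian states. It is therefore natural to ask whether a Gaussian state can cost more entanglement than it contains correlations. To our knowledge, no bound on the ratio of the two that is uniform in the number of modes was known.

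In this Letter we show that it cannot. Every bosonic Gaussian state of finitely many modes satisfies

$$E_C\le E_F\le I(A:B),\tag{1}$$

and the constant 1 is optimal already for two modes. We first state a trace inequality, then use it to bound the squeezing needed to prepare a Gaussian state, and finally pass from squeezing to entanglement.

Logarithms are natural, and $\Omega=\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)^{\oplus n}$. A *quantum covariance matrix* (CM) of $n$ modes is a real symmetric $V\ge i\Omega$. A *pure* CM is a real symmetric $\gamma>0$ with $\Omega\gamma\Omega^T=\gamma^{-1}$. A Gaussian state whose CM has symplectic eigenvalues $\nu_j$ has Rényi entropies

$$S_\alpha(V)=\sum_j g_\alpha\Big(\frac{\nu_j-1}2\Big),\qquad g_\alpha(y)=\frac{\ln[(y+1)^\alpha-y^\alpha]}{\alpha-1}.$$

The limiting cases are $g(y)\equiv g_1(y)=(y+1)\ln(y+1)-y\ln y$ and $g_\infty(y)=\ln(1+y)$. All these functions are increasing. As in [4], we set

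$$\mathcal I_\alpha=S_\alpha(V_A)+S_\alpha(V_B)-S_\alpha(V_{AB}),\qquad \mathcal E_\alpha=\min_{\gamma\text{ pure},\ \gamma\le V_{AB}}S_\alpha(\gamma_A).\tag{2}$$

Thus $\mathcal I_1=I(A:B)$. If $\gamma\le V_{AB}$ is pure, the state is a mixture of locally displaced copies of the pure state with CM $\gamma$. Hence $E_C\le E_F\le\mathcal E_1$ [9].

***A trace inequality for the bosonic entropy.*** Our main tool contains no symplectic structure.

**Theorem 1 (Entropy difference under contraction).** *Let $Z,\Lambda,Q$ be real symmetric matrices with $\pm Z\le\Lambda<\mathbb 1$ and $Q\ge0$. Put $N=Z^2(\mathbb 1-Z^2)^{-1}$. Then*

$$\operatorname{Tr}g(N+Q)-\operatorname{Tr}g\big(Q^{1/2}(\mathbb 1-\Lambda)Q^{1/2}\big)\ \ge\ \tfrac12\operatorname{Tr}\big[g(N)+\ln(\mathbb 1+N)\big].\tag{3}$$

*Proof.* The hypothesis implies $\Lambda\ge0$, and it survives the replacement of $(Z,\Lambda)$ by $(Z+\epsilon\mathbb 1,\Lambda+\epsilon\mathbb 1)$ for small $\epsilon>0$. By continuity we may therefore assume that $Z$ is invertible and $\Lambda>0$.

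We use two lemmas proved in Appendix A. By Lemma 8 with $M=\mathbb 1-\Lambda$, the left-hand side of (3) is at least $\operatorname{Tr}g(N)+\operatorname{Tr}N\ln\Lambda$. By Lemma 9 and the identity $Z^2=N(\mathbb 1+N)^{-1}$,

$$\operatorname{Tr}N\ln\Lambda\ge\tfrac12\operatorname{Tr}N\ln Z^2=\tfrac12\operatorname{Tr}\big[\ln(\mathbb 1+N)-g(N)\big].\qquad∎$$

***Phase averaging and squeezing.*** For a real symmetric $2n\times2n$ matrix $X$, write

$$\overline X=\tfrac12\big(X+\Omega X\Omega^T\big).$$

This is the part of $X$ that commutes with $\Omega$, or equivalently its average over a common phase rotation of all modes. We need three properties.

(i) If $V$ is a quantum CM, so is $\overline V$, and $S_1(\overline V)\ge S_1(V)$. Indeed, mix the centred Gaussian state of $V$ in equal parts with its rotation by $\pi/2$. The mixture has CM $\overline V$ and, by concavity, entropy at least $S_1(V)$. Gaussian states maximize the entropy at fixed CM [10].

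(ii) If a quantum CM $W$ commutes with $\Omega$, its eigenvalues are its symplectic eigenvalues, each taken twice. Hence $S_1(W)=\frac12\operatorname{Tr}g\big((W-\mathbb 1)/2\big)$.

(iii) If a real matrix $T$ commutes with $\Omega$, then $\overline{TXT^T}=T\,\overline X\,T^T$.

Entropy gains of the type $S_1(\overline V)-S_1(V)$ have been studied as measures of asymmetry [11]. We will show that this gain controls the squeezing of a suitable pure state below $V$. To select that state we use the Cayley transform, which Idel, Lercher and Wolf [12] used to turn optimization over pure CMs into a convex problem.

**Lemma 2 (Maximum-determinant pure state).** *Let all symplectic eigenvalues of the quantum CM $V$ exceed 1. There exist a pure $\gamma\le V$ and a real symmetric $\Lambda$ commuting with $\Omega$ such that $Z=(\gamma-\mathbb 1)(\gamma+\mathbb 1)^{-1}$ anticommutes with $\Omega$ and*

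$$\pm Z\le\Lambda<\mathbb 1,\qquad (\Lambda-Z)(V-\gamma)=0.\tag{4}$$

*Proof.* These are optimality conditions for maximizing $\det(\mathbb 1-Z)$. See Appendix B. ∎

The second condition says that, on the support of the noise $V-\gamma$, the phase-conjugating matrix $Z$ acts like the phase-preserving matrix $\Lambda$. This lets us compare the phase averages taken before and after undoing the squeezing of $\gamma$.

The eigenvalues of a pure CM have the form $e^{\pm2r_k}$, $k=1,\dots,n$. We call $r_k\ge0$ its squeezing parameters, and we define

$$f(r)=g(\sinh^2r)+g_\infty(\sinh^2r).$$

**Theorem 3 (Phase asymmetry bounds squeezing).** *For every quantum CM $V$ of $n$ modes there is a pure $\gamma\le V$ whose squeezing parameters satisfy*

$$S_1(\overline V)-S_1(V)\ \ge\ \frac12\sum_{k=1}^nf(r_k).\tag{5}$$

*Proof.* Assume first that Lemma 2 applies, and take $\gamma,Z,\Lambda$ from it. Set

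$$P=V-\gamma,\qquad Q=\tfrac12\overline P,\qquad N=Z^2(\mathbb 1-Z^2)^{-1},\qquad T=(\mathbb 1+N)^{1/2}(\mathbb 1-\Lambda).$$

The matrices $Q$, $N$ and $T$ commute with $\Omega$. From $\gamma=(\mathbb 1+Z)(\mathbb 1-Z)^{-1}$ we get $\overline\gamma=\frac12(\gamma+\gamma^{-1})=\mathbb 1+2N$. Property (ii) gives

$$S_1(\overline V)=\tfrac12\operatorname{Tr}g(N+Q).\tag{6}$$

The matrix $\gamma^{-1/2}=(\mathbb 1+N)^{1/2}(\mathbb 1-Z)$ is symplectic, and $\gamma^{-1/2}P=TP$ by (4). So $V$ has the same entropy as

$$\gamma^{-1/2}V\gamma^{-1/2}=\mathbb 1+TPT^T.$$

By (iii), the phase average of this CM is $\mathbb 1+2TQT^T$. Properties (i) and (ii) yield

$$S_1(V)\le\tfrac12\operatorname{Tr}g(TQT^T)=\tfrac12\operatorname{Tr}g\big(Q^{1/2}T^TTQ^{1/2}\big).\tag{7}$$

Since $\mathbb 1\pm Z\ge\mathbb 1-\Lambda>0$, we have

$$\mathbb 1+N=\tfrac12\big[(\mathbb 1-Z)^{-1}+(\mathbb 1+Z)^{-1}\big]\le(\mathbb 1-\Lambda)^{-1},$$

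and therefore $T^TT\le\mathbb 1-\Lambda$. As $g$ is increasing, we may replace $T^TT$ by $\mathbb 1-\Lambda$ in the upper bound (7). Subtracting from (6) and applying Theorem 1,

$$S_1(\overline V)-S_1(V)\ge\tfrac14\operatorname{Tr}\big[g(N)+\ln(\mathbb 1+N)\big].$$

The eigenvalues of $N$ are $\sinh^2r_k$, each twice, so this is (5).

For general $V$, apply the result to $V+\epsilon\mathbb 1$. The resulting pure CMs $\gamma_\epsilon$ stay bounded as $\epsilon\to0$, and so do their inverses $\Omega\gamma_\epsilon\Omega^T$. Any limit point is pure, lies below $V$, and satisfies (5) by continuity. ∎

***Gaussian entanglement and total correlations.*** We can now prove the main result.

**Theorem 4 (Gaussian von Neumann correlations hierarchy).** *For every bipartite quantum CM $V_{AB}$ there is a pure $\gamma\le V_{AB}$ with $S_1(\gamma_A)+S_\infty(\gamma_A)\le\mathcal I_1$. Hence every bosonic Gaussian state of finitely many modes satisfies (1), and more strongly*

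$$\mathcal I_1\ \ge\ \mathcal E_1+\mathcal E_\infty.\tag{8}$$

*Proof.* The claim is invariant under local symplectic transformations, so take $V_A$ and $V_B$ in Williamson form. They then commute with $\Omega_A$ and $\Omega_B$, so $\overline V$ has the same diagonal blocks as $V$. Subadditivity for the Gaussian state with CM $\overline V$ gives $S_1(\overline V)\le S_1(V_A)+S_1(V_B)$. With $\gamma$ from Theorem 3,

$$\mathcal I_1\ \ge\ S_1(\overline V)-S_1(V)\ \ge\ \frac12\sum_kf(r_k)\ \ge\ S_1(\gamma_A)+S_\infty(\gamma_A).$$

The last step holds for every pure CM, by Lemma 10 in Appendix C. ∎

The proof does not use the optimality of Gaussian decompositions, but those results give (8) an operational reading. For Gaussian states, $\mathcal E_1=E_F=E_C$ [8, Theorem 1] and $\mathcal E_\infty=-\ln F_{\rm sep}$ [13, Corollary 3], where $F_{\rm sep}$ is the largest squared fidelity with a separable state. Thus

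$$I(A:B)-E_C\ \ge\ -\ln F_{\rm sep}.$$

The cost of a Gaussian state can therefore come within a small additive gap of its total correlations only if the state is close to a separable one.

**Theorem 5 (Optimality of the hierarchy).**

*(a) The pairs $(\mathcal E_1,\mathcal I_1)$ attained by Gaussian states, with the number of modes finite but unrestricted, are exactly $(0,0)$ and the pairs $(u,v)$ with $0\le u<v<\infty$.*

*(b) For $a,b\ge0$, the inequality $\mathcal I_1\ge a\mathcal E_1+b\mathcal E_\infty$ holds for all Gaussian states if and only if $a\le1$ and $a+b\le2$. Both conditions are already necessary for two modes.*

*(c) For every $1\le\alpha<2$, some two-mode Gaussian state has $\mathcal I_\alpha<2\mathcal E_\alpha$. For every $0<\alpha<1$, the ratio $\mathcal I_\alpha/\mathcal E_\alpha$ tends to zero along a family of entangled two-mode Gaussian states.*

*Proof.* See Appendix D. ∎

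By (c), the factor 2 of [4] is lost at every positive order below 2, whatever the method of proof. Below order 1 no positive constant survives.

We give two applications. The discord for measurements on $B$ is

$$D(A|B)=S(B)-S(AB)+\inf\int S(\rho_A^x)\,dp(x),$$

where $S$ is the von Neumann entropy and the infimum runs over all measurements on $B$, with conditional states $\rho_A^x$. It never exceeds $S(B)$. Luo, Fu and Li [14] conjectured that it never exceeds $S(A)$ either. This fails for general states, as the Koashi–Winter duality [15] applied to the states of [3] shows.

**Corollary 6 (Discord and the unmeasured entropy).** *Every bosonic Gaussian state of finitely many modes satisfies $D(A|B)\le S(A)$.*

*Proof.* We follow [15]. Take a Gaussian purification $ABC$. By Theorem 4, the state of $AC$ is a mixture of pure states, each with entropy on $A$ at most $I(A:C)=S(A)+S(AB)-S(B)$. Every pure-state decomposition on $AC$ is induced by a measurement on the purifying system $B$. Insert this measurement in the definition of $D$. ∎

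**Corollary 7 (Thermal entanglement and interaction energy).** *Let $H=H_A+H_B+H_{\rm int}$ be a positive definite quadratic form in the quadratures of finitely many modes, where $H_{\rm int}$ collects the terms coupling $A$ to $B$. Its Gibbs state at inverse temperature $\beta$ satisfies $E_F\le-\beta\langle H_{\rm int}\rangle$.*

*Proof.* As in [16], the Gibbs state $\rho$ has free energy at most that of $\rho_A\otimes\rho_B$. Hence $I(A:B)\le\beta\operatorname{Tr}[H_{\rm int}(\rho_A\otimes\rho_B-\rho)]$. The product term vanishes because the first moments do. Now apply (1). ∎

***Conclusions.*** For bosonic Gaussian states, the entanglement of formation can be read as a part of the total correlations without abandoning the von Neumann entropy. That part can be arbitrarily close to the whole, but it equals the whole only when both vanish. In particular, the separation found for random states [3] has no bosonic Gaussian realization, however many modes are used. We leave open the optimal constant in $\mathcal I_\alpha\ge c_\alpha\mathcal E_\alpha$ for $1<\alpha<2$, for which Eq. (D2) gives an upper bound. It would also be interesting to know whether $\mathcal I_\alpha\ge\mathcal E_\alpha+\mathcal E_{\alpha/(\alpha-1)}$ holds in that range, since its endpoints are (8) and the inequality of [4].

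### References

[1] B. Groisman, S. Popescu and A. Winter, Phys. Rev. A **72**, 032317 (2005).

[2] N. Li and S. Luo, Phys. Rev. A **76**, 032327 (2007).

[3] P. Hayden, D. W. Leung and A. Winter, Commun. Math. Phys. **265**, 95 (2006).

[4] L. Lami, C. Hirche, G. Adesso and A. Winter, Phys. Rev. Lett. **117**, 220502 (2016).

[5] G. Adesso, D. Girolami and A. Serafini, Phys. Rev. Lett. **109**, 190502 (2012).

[6] L. Lami, C. Hirche, G. Adesso and A. Winter, IEEE Trans. Inf. Theory **63**, 7553 (2017).

[7] G. Adesso, arXiv:2608.01909.

[8] Y. Gao and G. Adesso, arXiv:2611.22915.

[9] M. M. Wolf, G. Giedke, O. Krüger, R. F. Werner and J. I. Cirac, Phys. Rev. A **69**, 052320 (2004).

[10] A. S. Holevo, M. Sohma and O. Hirota, Phys. Rev. A **59**, 1820 (1999).

[11] R. Travaglino and P. Calabrese, arXiv:2604.26878.

[12] M. Idel, D. Lercher and M. M. Wolf, arXiv:1607.00873.

[13] Y. Gao and G. Adesso, arXiv:2611.33955.

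[14] S. Luo, S. Fu and N. Li, Phys. Rev. A **82**, 052122 (2010).

[15] M. Koashi and A. Winter, Phys. Rev. A **69**, 022309 (2004).

[16] M. M. Wolf, F. Verstraete, M. B. Hastings and J. I. Cirac, Phys. Rev. Lett. **100**, 070502 (2008).

[17] F. Hiai and D. Petz, Linear Algebra Appl. **181**, 153 (1993).

[18] M. M. Wolf, J. Eisert and M. B. Plenio, Phys. Rev. Lett. **90**, 047904 (2003); R. Bhatia and T. Jain, J. Math. Phys. **56**, 112201 (2015).

[19] A. Botero and B. Reznik, Phys. Rev. A **67**, 052311 (2003); G. Giedke, J. Eisert, J. I. Cirac and M. B. Plenio, Quantum Inf. Comput. **3**, 211 (2003).

[20] R. Bhatia, *Matrix Analysis* (Springer, 1997), Chapter II.

[21] V. Giovannetti, R. García-Patrón, N. J. Cerf and A. S. Holevo, Nat. Photonics **8**, 796 (2014).

[22] M. Takeoka, S. Guha and M. M. Wilde, IEEE Trans. Inf. Theory **60**, 4987 (2014).

---

## Appendix: Detailed proofs and further remarks

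### A. Ingredients of the trace inequality (Theorem 1)

**Lemma 8.** *If $N,Q\ge0$ and $0<M<\mathbb 1$, then*

$$\operatorname{Tr}g(N+Q)-\operatorname{Tr}g(N)-\operatorname{Tr}g(Q^{1/2}MQ^{1/2})\ \ge\ \operatorname{Tr}N\ln(\mathbb 1-M).\tag{A1}$$

*Proof.* For $x>0$ put

$$K_x=M^{1/2}(\mathbb 1+N/x)M^{1/2},\qquad R_x=M^{1/2}QM^{1/2}/x.$$

Since $g(y)=\int_0^1\ln(1+y/x)\,dx$, the left-hand side of (A1) equals

$$\int_0^1\ln\frac{\det(K_x+R_x)}{\det K_x\,\det(\mathbb 1+R_x)}\,dx.$$

Let $K_x^+$ be obtained from $K_x$ by raising to 1 every eigenvalue smaller than 1. Then $K_x^+\ge K_x$ and $K_x^+\ge\mathbb 1$. For $R\ge0$, the ratio $\det(K+R)/\det K=\det(\mathbb 1+R^{1/2}K^{-1}R^{1/2})$ is decreasing in $K>0$. Hence

$$\frac{\det(K_x+R_x)}{\det K_x}\ge\frac{\det(K_x^++R_x)}{\det K_x^+}\ge\frac{\det(\mathbb 1+R_x)}{\det K_x^+}.$$

As $\ln\det K_x^+\ge0$, the left-hand side of (A1) is at least $-\int_0^\infty\ln\det K_x^+\,dx$.

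We compute this integral exactly. Let $n(x,\mu)$ be the number of eigenvalues of $K_x$ greater than $\mu$, so that

$$\ln\det K_x^+=\int_1^\infty n(x,\mu)\,\frac{d\mu}\mu.$$

For $\mu\ge1$, the matrix $x(K_x-\mu\mathbb 1)=M^{1/2}NM^{1/2}-x(\mu\mathbb 1-M)$ is congruent to $L_\mu-x\mathbb 1$, where

$$L_\mu=(\mu\mathbb 1-M)^{-1/2}M^{1/2}NM^{1/2}(\mu\mathbb 1-M)^{-1/2}\ge0.$$

By Sylvester's law of inertia, $n(x,\mu)$ counts the eigenvalues of $L_\mu$ greater than $x$. Its integral over $x>0$ is therefore $\operatorname{Tr}L_\mu$. Tonelli's theorem gives

$$\int_0^\infty\ln\det K_x^+\,dx=\int_1^\infty\operatorname{Tr}\big[NM(\mu\mathbb 1-M)^{-1}\big]\frac{d\mu}{\mu}=-\operatorname{Tr}N\ln(\mathbb 1-M).\qquad∎$$

The next lemma rests on a theorem of Hiai and Petz [17]: for positive definite $X,Y$ and every $p>0$,

$$\operatorname{Tr}X(\ln X+\ln Y)\le\frac1p\operatorname{Tr}X\ln\big(X^{p/2}Y^pX^{p/2}\big).\tag{A2}$$

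**Lemma 9.** *Let $Z$ be real symmetric and invertible with $\|Z\|<1$, and let $\Lambda>0$ satisfy $\pm Z\le\Lambda$. Then $N=Z^2(\mathbb 1-Z^2)^{-1}$ obeys $2\operatorname{Tr}N\ln\Lambda\ge\operatorname{Tr}N\ln Z^2$.*

*Proof.* The hypothesis says that $\|\Lambda^{-1/2}Z\Lambda^{-1/2}\|\le1$, so $Z\Lambda^{-1}Z\le\Lambda$. For each integer $k\ge1$,

$$\begin{aligned}\operatorname{Tr}Z^{2k}\ln\Lambda&\ge\operatorname{Tr}Z^{2k}\ln(Z\Lambda^{-1}Z)\\&=\operatorname{Tr}Z^{2k}\ln\big(|Z|\Lambda^{-1}|Z|\big)\\&\ge\operatorname{Tr}Z^{2k}(\ln Z^2-\ln\Lambda).\end{aligned}$$

The first step is operator monotonicity of the logarithm. The second holds because the orthogonal matrix $\operatorname{sgn}Z$ commutes with $Z$. The third is (A2) with $X=Z^{2k}$, $Y=\Lambda^{-k}$ and $p=1/k$. Rearrange and sum over $k$, using $N=\sum_{k\ge1}Z^{2k}$. ∎

### B. Construction of the pure state (Lemma 2)

*Proof of Lemma 2.* On real symmetric matrices, $X\mapsto\Omega X\Omega^T$ is an involution that preserves the trace inner product. Let $\mathcal A$ be its $-1$ eigenspace, consisting of the matrices that anticommute with $\Omega$. The orthogonal complement of $\mathcal A$ consists of those that commute with $\Omega$.

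The Cayley transform $\gamma\mapsto Z=\mathbb 1-2(\gamma+\mathbb 1)^{-1}$ is an order isomorphism from $\{\gamma>0\}$ onto $\{-\mathbb 1<Z<\mathbb 1\}$. It sends $\gamma^{-1}$ to $-Z$, so $\gamma$ is pure exactly when $Z\in\mathcal A$.

Let $C<\mathbb 1$ be the Cayley transform of $V$. A matrix $Z\in\mathcal A$ has spectrum symmetric about zero, so $Z\le C$ implies $\|Z\|\le\lambda_{\max}(C)<1$. The pure CMs below $V$ thus correspond to the compact convex set $\{Z\in\mathcal A:Z\le C\}$. This set contains a point with $Z<C$, because Williamson's decomposition $V=\Xi D\Xi^T$ has $D>\mathbb 1$, and so $\Xi\Xi^T<V$.

Let $Z$ minimize the smooth convex function $-\ln\det(\mathbb 1-Z)$ on this set, and let $\gamma\le V$ be the corresponding pure CM. By strict feasibility the Karush–Kuhn–Tucker conditions hold. They provide a real symmetric $H\ge0$ such that $H(C-Z)=0$ and

$$Y=(\mathbb 1-Z)^{-1}+H$$

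is orthogonal to $\mathcal A$. So $Y>0$ commutes with $\Omega$, and so does $\Lambda=\mathbb 1-Y^{-1}<\mathbb 1$.

From $Y\ge(\mathbb 1-Z)^{-1}$ we get $\Lambda\ge Z$. Conjugating by $\Omega$ gives $\Lambda\ge-Z$. Finally, the resolvent identity gives

$$\Lambda-Z=Y^{-1}H(\mathbb 1-Z),\qquad V-\gamma=2(\mathbb 1-Z)^{-1}(C-Z)(\mathbb 1-C)^{-1}.$$

Their product is $2Y^{-1}H(C-Z)(\mathbb 1-C)^{-1}=0$. ∎

### C. From squeezing to entanglement (Theorem 4)

The following comparison is in the spirit of [18]. The convexity of $g(\sinh^2r)$ is also used in [8].

**Lemma 10.** *A bipartite pure CM $\gamma$ with squeezing parameters $r_k$ satisfies $S_1(\gamma_A)+S_\infty(\gamma_A)\le\frac12\sum_kf(r_k)$.*

*Proof.* The function $f$ is even and $f(0)=0$. It is also convex. Indeed, $\ln\cosh^2r$ is convex, and for $r>0$

$$\frac{d}{dr}g(\sinh^2r)=2\sinh(2r)\ln\coth r=\frac{2\operatorname{arsinh}w}{w},\qquad w=\frac1{\sinh2r}.$$

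This derivative tends to 0 as $r\to0$. It increases with $r$, because $\operatorname{arsinh}(w)/w$ decreases with $w$.

Up to local symplectic transformations, $\gamma$ is a direct sum of vacua and two-mode squeezed vacua with parameters $t_j\ge0$ [19]. Hence $S_1(\gamma_A)+S_\infty(\gamma_A)=\sum_jf(t_j)$.

Let $\tilde\gamma=\Theta\gamma\Theta$ be the partial transpose, where the orthogonal matrix $\Theta$ reverses the momenta of $A$. Its symplectic eigenvalues are $e^{\pm2t_j}$ and possibly some ones. These numbers, each taken twice, are the moduli of the eigenvalues of $i\Omega\tilde\gamma$. The singular values of $i\Omega\tilde\gamma$ are the eigenvalues $e^{\pm2r_k}$ of $\gamma$.

By Weyl's majorant theorem [20], the logarithms of the eigenvalue moduli of an invertible matrix are majorized by the logarithms of its singular values. Applying the convex function $x\mapsto f(x/2)$ gives $4\sum_jf(t_j)\le2\sum_kf(r_k)$. ∎

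### D. Optimality of the hierarchy (Theorem 5)

Let

$$\Sigma_r=\begin{pmatrix}\cosh r\,\mathbb 1&\sinh r\,\sigma_z\\ \sinh r\,\sigma_z&\cosh r\,\mathbb 1\end{pmatrix}$$

be the two-mode squeezer. For $y=\sinh^2r>0$ and $q\ge0$, consider

$$V_{y,q}=\Sigma_r\big((1+2q)\mathbb 1_A\oplus\mathbb 1_B\big)\Sigma_r .$$

The entanglement of formation of these states is known [21]. We derive the formulas we need at all orders.

**Lemma 11.** *The direct sum of $m$ copies of $V_{y,q}$ has*

$$\mathcal E_\alpha=m\,g_\alpha(y),\qquad \mathcal I_\alpha=m\big[g_\alpha(q+(1+q)y)+g_\alpha((1+q)y)-g_\alpha(q)\big].\tag{D1}$$

*Proof.* The marginals of $V_{y,q}$ are thermal, with occupations $q+(1+q)y$ and $(1+q)y$. This gives $\mathcal I_\alpha$.

Let $\gamma\le V_{y,q}^{\oplus m}$ be pure. Undoing the squeezers gives a pure $\gamma'\le(1+2q)\mathbb 1_A\oplus\mathbb 1_B$. Since $\gamma'_B\le\mathbb 1$ and $\det\gamma_B'\ge1$, we have $\gamma'_B=\mathbb 1$. A positive semidefinite matrix with a vanishing diagonal block has vanishing off-diagonal blocks, so $\gamma'=\gamma_A'\oplus\mathbb 1_B$. Therefore

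$$\gamma_A=(1+y)\gamma'_A+y\mathbb 1\ge(1+2y)\,i\Omega_A .$$

All $m$ symplectic eigenvalues of $\gamma_A$ are thus at least $1+2y$. The choice $\gamma_A'=\mathbb 1$ attains this value. ∎

*Proof of Theorem 5.* Fix $q>0$ and let $y\to0$. We have $g(y)\sim y\ln(1/y)$, while $g_\alpha(y)\sim\alpha y/(\alpha-1)$ for $\alpha>1$. So (D1) gives

$$\lim_{y\to0}\frac{\mathcal I_\alpha}{\mathcal E_\alpha}=\begin{cases}1+q,&\alpha=1,\\[1ex](1+q)\Big[1+\dfrac{(1+q)^{\alpha-1}-q^{\alpha-1}}{(1+q)^\alpha-q^\alpha}\Big],&\alpha>1.\end{cases}\tag{D2}$$

(a) If $\mathcal E_1>0$, the pure state of Theorem 4 is entangled. Then $S_\infty(\gamma_A)>0$, and so $\mathcal I_1>\mathcal E_1$. Hence no pairs other than the stated ones occur.

Given $0<u<v$, choose $q_0>0$ with $1+q_0<v/u$. Take $m$ copies of $V_{y,q}$ with $g(y)=u/m$, so that $\mathcal E_1=u$ for every $q$. By (D2), we have $\mathcal I_1<v$ at $q=q_0$ once $m$ is large. For that $m$, the quantity $\mathcal I_1\ge m\,g((1+q)y)$ is continuous in $q$ and diverges as $q\to\infty$. So it takes the value $v$.

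For $u=0$, use the two-mode CMs $\mathbb 1+2p\left(\begin{smallmatrix}\mathbb 1&\mathbb 1\\ \mathbb 1&\mathbb 1\end{smallmatrix}\right)$ with $p\ge0$. They dominate the vacuum CM, so $\mathcal E_1=0$. Their mutual information $2g(p)-g(2p)$ takes every value in $[0,\infty)$.

(b) Sufficiency follows from (8) and $\mathcal E_\infty\le\mathcal E_1$. Letting $q\to0$ in (D2) forces $a\le1$. The pure states $V_{y,0}$ have $\mathcal I_1=2g(y)$, and $g_\infty(y)/g(y)\to1$ as $y\to\infty$. This forces $a+b\le2$.

(c) For $\alpha=1$, take $q<1$ in (D2). For $1<\alpha<2$, the limit in (D2) equals $2-q^{\alpha-1}+O(q)$, which is below 2 for small $q>0$.

For $0<\alpha<1$, take $V=e^{2r}\Sigma_{2r}^2$ with $r\to0^+$. Its partial transpose has smallest symplectic eigenvalue $e^{-2r}$. Symplectic eigenvalues are monotone in the matrix [19], so every pure $\gamma\le V$ has two-mode squeezing parameter at least $r$. Hence

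$$\mathcal E_\alpha\ge g_\alpha(\sinh^2r)\sim\frac{r^{2\alpha}}{1-\alpha}.$$

Put $q=(e^{2r}-1)/2\sim r$. Since $g_\alpha'(y)=O(y^{\alpha-1})$ as $y\to0$, the mean value theorem gives

$$\mathcal I_\alpha=2g_\alpha\big(q+e^{2r}\sinh^22r\big)-2g_\alpha(q)=O(r^{1+\alpha}).$$

The ratio is $O(r^{1-\alpha})$, which tends to zero. ∎

*Remark.* The pure CM $V\#(\Omega V^{-1}\Omega^T)$ used in [4], where $\#$ is the matrix geometric mean, cannot prove (1) with any constant. For $V=\nu\Sigma_t^2$ with fixed $\nu>1$, it equals $\Sigma_t^2$. As $t\to0$ its entanglement is asymptotic to $2t^2\ln(1/t)$, whereas $\mathcal I_1=O(t^2)$.

*Remark.* Unlike its Rényi-2 counterpart [6], inequality (1) has no conditional version with any positive constant. Following [22], purify the thermal input of $V_{y,q}$ with one mode, and mix that mode with the vacuum on a balanced beam splitter with outputs $C$ and $D$. The modes $B,C,D$ are then passive fractions of a single thermal mode, with occupations $(1+q)y$, $q/2$ and $q/2$. As $ABCD$ is pure,

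$$I(A:B|C)=S(BC)+S(BD)-S(C)-S(D)=2g\big((1+q)y+\tfrac q2\big)-2g\big(\tfrac q2\big).$$

For fixed $q>0$ this is $O(y)$ as $y\to0$, while $\mathcal E_1=g(y)\sim y\ln(1/y)$.
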